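\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{On a short proof of strong consistency of filter-type estimators
for discretely sampled cyclic long-memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayache, Kravchenko and Olenko, 2024, obtained almost sure convergence rates for
filter-type estimators of the pole and the memory parameter of a discretely sampled
cyclic long-memory process. Their proof rests on the continuous-time theory of
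Alomari et al., 2020. This paper gives a short proof that uses no results of either
work. It studies the root mean square of the filter coefficients, for which
discretization is handled by the triangle inequality and fluctuations by a comparison
with white noise. The same rates follow under weaker conditions on the filter and the
sampling scheme. Two amendments to the original statement are made and shown to be
unavoidable.
\end{abstract}

\section{Introduction}

A pole of a spectral density at a non-zero frequency produces covariances that
oscillate and decay slowly. The position of the pole gives the length of the cycle,
and its order measures the strength of the memory. In applications both usually have
to be estimated from finitely many observations.

Likelihood, semiparametric and wavelet methods for such models can be found in
\cite{AR,GHR,Hid,Whi}. Alomari, Ayache, Fradon and Olenko \cite{AAFO} recovered both
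parameters from averages of squared filter coefficients of a continuously observed
path. A simpler adjustment of their estimators and a central limit theorem were given
in \cite{AFNO}. Ayache, Kravchenko and Olenko \cite{AKO} then passed to finite
samples, with discrete coefficients of the type studied in \cite{BB}. Their main
result, \cite[Theorem~3]{AKO}, asserts strong consistency with the continuous-time
rates.

We know of no proof of that theorem other than the original one. It estimates the
truncation and sampling errors separately and transfers them to squared coefficients
through fourth moments. The rest is imported from \cite[Sections~3--5]{AAFO}: decay of
the covariances of the coefficients, obtained from total variation bounds; a variance
estimate; separate analyses of the bias and of its increments; and a study of the
estimating equations.

The proof below replaces this chain by two short lemmas and one Taylor expansion. Its
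starting point is that the square root of the basic statistic is a seminorm of the
path, and that sampling merely replaces the path by a step function. The whole
discretization error is therefore controlled by triangle inequalities, and no fourth
moments or variance bounds for the discrete coefficients are needed. Next, the filter
passes only frequencies at which the spectral density is bounded. Hence the covariance
matrix of the coefficients is dominated by that of filtered white noise, and its
individual entries need not be estimated. The argument also gives more: bounded
variation is not used, and the sampling step is no longer tied to the length of the
observation window.

The tools are standard. Bounding a covariance matrix by the supremum of a spectral
density is classical; see \cite[Appendix~B]{MRT} for its use with wavelet
coefficients. The Cauchy--Schwarz step in Lemma~\ref{lem2} is Schur's test, and the
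passage to square roots is the usual one for norms of random vectors
\cite[Section~3.1]{Ver}. Expansion \eqref{bias} appears in \cite[Lemma~1]{AFNO}. That
paper also considers the largest eigenvalue of the same covariance matrix, which it
bounds through covariance decay, with an extra logarithm. All these steps are proved
here.

The statement in \cite{AKO} (we refer to its arXiv version) needs two amendments. The
constant $c_3$ must be the one defined in \cite{AAFO}, see Remark~\ref{remc3}. Also,
the term $a_j^2r_j$ of the rate is unrestricted there. We assume that it is bounded,
and show that each conclusion for which this is assumed can fail otherwise.

Section~\ref{sec2} describes the model. Sections~\ref{sec3} and~\ref{sec4} treat the
two moment statistics, and Section~\ref{sec5} proves the main theorem. The
counterexample in Section~\ref{sec6} is not part of the proof. Section~\ref{sec7}
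lists some open questions.

\section{Definitions and assumptions}\label{sec2}

This section fixes the model and the filter. We write $\|\xi\|=(\E\xi^2)^{1/2}$ and
$\widehat g(\lambda)=\int_\R e^{-i\lambda t}g(t)\,dt$. The letter $C$ stands for
positive constants that depend only on the process and the filter and may change from
line to line.

Throughout, $X(t)$, $t\in\R$, is a real, measurable, centred, stationary Gaussian
process with covariance $B(t)=\int_\R e^{i\lambda t}f(\lambda)\,d\lambda$, where
$f\in L_1(\R)$.

\begin{assumption}\label{A1}
For some $s_0>1$ and $\alpha\in(0,1/2)$,
\[
f(\lambda)=\frac{h(\lambda)}{|\lambda^2-s_0^2|^{2\alpha}},
\]
where $h$ is even, non-negative and bounded, and $h(\lambda)=1+O(\lambda^4)$ as
$\lambda\to0$.
\end{assumption}

\begin{assumption}\label{A2}
The filter $\psi$ is a real non-zero element of $L_1(\R)$ such that
$\operatorname{supp}\widehat\psi\subset[-A,A]$ and $|\psi(u)|\le C(1+|u|)^{-q}$ for
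some $A>0$ and $q>1$.
\end{assumption}

\begin{assumption}\label{A3}
For some $s\in(0,2]$ and all $t\ge0$, one has $B(0)-B(t)\le Ct^s$.
\end{assumption}

\begin{remark}\label{rem1}
These assumptions follow from those of \cite[Theorem~3]{AKO}. There $h\in C^4$,
$h(0)=1$ and the first four derivatives of $h$ vanish at $0$. The filter satisfies
$|\psi(u)|\le C|u|^{-q}$ with $q>3/2$, and it is bounded because $\widehat\psi$ is
integrable. The bound on $B(0)-B(t)$ is imposed near $0$, and extends to all $t$ since
$B$ is bounded.
\end{remark}

As in \cite{AAFO}, put
\[
c_2:=\int_\R|\widehat\psi(u)|^2du,\qquad c_3:=2\int_\R u^2|\widehat\psi(u)|^2du .
\]
For real $g\in L_1(\R)$ the variable $\int_\R g(t)X(t)\,dt$ is centred Gaussian, and
Fubini's theorem gives
\begin{equation}\label{iso}
\Big\|\int_\R g(t)X(t)\,dt\Big\|^2=\int_\R|\widehat g(\lambda)|^2f(\lambda)\,d\lambda .
\end{equation}

\begin{definition}
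For $a>0$ and $b\in\R$ let $\psi_{a,b}(t):=a^{-1/2}\psi((t-b)/a)$. The filter
transform of $X$ is $d(a,b):=\int_\R\psi_{a,b}(t)X(t)\,dt$.
\end{definition}

Since $\widehat\psi_{a,b}(\lambda)=\sqrt a\,e^{-ib\lambda}\widehat\psi(a\lambda)$,
formula \eqref{iso} yields
\begin{equation}\label{J}
J(a):=\E\,d(a,b)^2=\int_{-A}^{A}|\widehat\psi(u)|^2f(u/a)\,du .
\end{equation}

\section{First Discrete Statistic}\label{sec3}

This section contains all the probabilistic estimates. For $\theta,\delta>0$ consider
the step process and its filter transform
\[
X^{(\theta,\delta)}(t):=X(\delta\lfloor t/\delta\rfloor)\,\mathbf 1_{\{|t|\le\theta\}},
\qquad
d^{(\theta,\delta)}(a,b):=\int_\R\psi_{a,b}(t)X^{(\theta,\delta)}(t)\,dt .
\]
Splitting the integral over the intervals $[l\delta,(l+1)\delta)$ gives the finite
weighted sum of the observations $X(l\delta)$ in \cite[formula~(1)]{AKO}.

The sampling scheme consists of strictly increasing scales $a_j\to\infty$ with
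$a_j\ge2A$, integers $m_j\ge2$ with $m_j\to\infty$, shifts $b_{j1},\dots,b_{jm_j}$,
steps $\delta_j>0$ and windows $\theta_j\to\infty$, such that
\[
|b_{jk}-b_{jl}|\ge\gamma_j>0\quad(k\ne l),\qquad
\theta_j>\tilde b_j:=\max_k|b_{jk}| .
\]
The first statistic, denoted by $d_{j.}^{(2,\theta_j,\delta_j)}$ in \cite{AKO}, and
its continuous counterpart are
\[
S_j:=\frac1{m_j}\sum_{k=1}^{m_j}d^{(\theta_j,\delta_j)}(a_j,b_{jk})^2,\qquad
U_j:=\frac1{m_j}\sum_{k=1}^{m_j}d(a_j,b_{jk})^2 .
\]
In the proofs of the next two lemmas the index $j$ is omitted.

\begin{lemma}\label{lem1}
Under Assumptions~{\rm\ref{A2}} and~{\rm\ref{A3}},
\[
\big\|\sqrt{S_j}-\sqrt{U_j}\big\|^2\le
C\bigg(a_j\delta_j^s+\frac{a_j^{2q-1}}{(\theta_j-\tilde b_j)^{2q-2}}\bigg).
\]
\end{lemma}

\begin{proof}
By the triangle inequality in $\R^m$, the left-hand side is at most the average over
$k$ of $\|d^{(\theta,\delta)}(a,b_k)-d(a,b_k)\|^2$. As
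$\|X(t)-X(t')\|^2=2(B(0)-B(t-t'))$, we have
\[
\|X^{(\theta,\delta)}(t)-X(t)\|\le C\big(\delta^{s/2}+\mathbf 1_{\{|t|>\theta\}}\big).
\]
Minkowski's integral inequality and the substitution $t=b_k+au$ now give
\begin{align*}
\|d^{(\theta,\delta)}(a,b_k)-d(a,b_k)\|
&\le C\sqrt a\int_\R|\psi(u)|
 \big(\delta^{s/2}+\mathbf 1_{\{a|u|>\theta-\tilde b\}}\big)\,du\\
&\le C\sqrt a\,\bigg(\delta^{s/2}+\Big(\frac a{\theta-\tilde b}\Big)^{q-1}\bigg).
\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem2}
Under Assumptions~{\rm\ref{A1}} and~{\rm\ref{A2}},
\[
\Big\|\sqrt{U_j}-\sqrt{J(a_j)}\Big\|^2\le C\,\frac{1+a_j/\gamma_j}{m_j}.
\]
\end{lemma}

\begin{proof}
We may assume that $J=J(a)>0$, as otherwise $U=0$ a.s. Let $\mu_1\ge\dots\ge\mu_m\ge0$
be the eigenvalues of the covariance matrix of the Gaussian vector
$(d(a,b_k))_{k\le m}$. Their sum is $mJ$, and $U$ has the law of
$m^{-1}\sum_i\mu_iZ_i^2$ with independent standard normal $Z_i$. Hence
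\[
\big\|\sqrt U-\sqrt J\big\|^2\le\frac{\|U-J\|^2}{J}
=\frac{2\sum_i\mu_i^2}{m^2J}\le\frac{2\mu_1}m .
\]
Let $v\in\R^m$ be a unit eigenvector for $\mu_1$ and put $g=\sum_kv_k\psi_{a,b_k}$.
Since $a\ge2A$, the support of $\widehat g$ lies in $[-1/2,1/2]$, where $f$ is
bounded. By \eqref{iso}, Plancherel's identity and the Cauchy--Schwarz inequality,
\[
\mu_1=\int_\R|\widehat g|^2f\le C\int_\R g^2
\le C\int_\R\Big(\sum_k|\psi_{a,b_k}|\Big)\Big(\sum_kv_k^2|\psi_{a,b_k}|\Big).
\]
The second factor has integral $\sqrt a\int_\R|\psi|$. The points $b_k$ on either side
of a given $t$ are at least $\gamma$ apart, so the first factor is at most
\[
\frac{C}{\sqrt a}\sum_{n\ge0}\Big(1+\frac{n\gamma}a\Big)^{-q}
\le\frac C{\sqrt a}\Big(1+\frac a{(q-1)\gamma}\Big).
\]
Thus $\mu_1\le C(1+a/\gamma)$.
\end{proof}

Let $\{r_j\}$ be a positive sequence that decreases to zero. We require the two bounds
above to be summable against $r_j^{-2}$.

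\begin{assumption}\label{A4}
The sampling scheme satisfies
\[
\sum_{j=1}^\infty\frac1{r_j^2}\bigg(\frac{1+a_j/\gamma_j}{m_j}+a_j\delta_j^s
+\frac{a_j^{2q-1}}{(\theta_j-\tilde b_j)^{2q-2}}\bigg)<\infty .
\]
\end{assumption}

\begin{remark}\label{rem2}
The conditions in \cite{AKO} are the convergence of the four series
\begin{equation}\label{old}
\sum_j\frac1{r_j^2m_j},\qquad
\sum_j\frac{a_j^2}{r_j^2\gamma_j^2m_j},\qquad
\sum_j\frac{\theta_j^2\delta_j^s}{r_j^2},\qquad
\sum_j\frac{\theta_ja_j^{2q-1}}{r_j^2(\theta_j-\tilde b_j)^{2q-2}} .
\end{equation}
If $a_j\ge\theta_j\ge1$, then the $j$th term of the last series is at least
$r_j^{-2}$. Its convergence therefore forces $1\le a_j\le\theta_j$ for large $j$. As
also $a_j/\gamma_j\le1+a_j^2/\gamma_j^2$, these conditions imply Assumption~\ref{A4}.
\end{remark}

\begin{theorem}\label{th1}
Under Assumptions~{\rm\ref{A1}--\ref{A4}}, almost surely as $j\to\infty$,
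\[
S_j=c_2s_0^{-4\alpha}+c_3\alpha s_0^{-4\alpha-2}a_j^{-2}+O(a_j^{-4})+o(r_j).
\]
\end{theorem}

\begin{proof}
Uniformly in $|\lambda|\le1/2$,
\[
f(\lambda)=s_0^{-4\alpha}h(\lambda)(1-\lambda^2/s_0^2)^{-2\alpha}
=s_0^{-4\alpha}+2\alpha s_0^{-4\alpha-2}\lambda^2+O(\lambda^4).
\]
Substitution into \eqref{J} gives
\begin{equation}\label{bias}
J(a_j)=c_2s_0^{-4\alpha}+c_3\alpha s_0^{-4\alpha-2}a_j^{-2}+O(a_j^{-4}).
\end{equation}
By Lemmas~\ref{lem1} and~\ref{lem2} and Assumption~\ref{A4}, the series
$\sum_jr_j^{-2}\big(\sqrt{S_j}-\sqrt{J(a_j)}\big)^2$ has finite expectation, so its
terms tend to zero almost surely. Thus $\sqrt{S_j}=\sqrt{J(a_j)}+o(r_j)$. As $J(a_j)$
and $r_j$ are bounded, squaring gives $S_j=J(a_j)+o(r_j)$.
\end{proof}

\section{Second Discrete Statistic}\label{sec4}

The coefficient of $a_j^{-2}$ in Theorem~\ref{th1} is estimated by the difference
quotient
\[
\Delta_j:=\frac{S_j-S_{j+1}}{a_j^{-2}-a_{j+1}^{-2}} .
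\]

\begin{theorem}\label{th2}
Suppose that Assumptions~{\rm\ref{A1}--\ref{A4}} hold and that
$a_{j+1}\ge(1+\eps)a_j$ for some $\eps>0$ and all large $j$. Then, almost surely as
$j\to\infty$,
\[
\Delta_j=c_3\alpha s_0^{-4\alpha-2}+O(a_j^{-2})+o(a_j^2r_j).
\]
\end{theorem}

\begin{proof}
Subtract the expansions of $S_j$ and $S_{j+1}$. By monotonicity of $a_j$ and $r_j$,
both remainders are $O(a_j^{-4})+o(r_j)$. For large $j$ the denominator is at least
$(1-(1+\eps)^{-2})a_j^{-2}$.
\end{proof}

\section{Estimation of \texorpdfstring{$(s_0,\alpha)$}{(s0, alpha)}}\label{sec5}

This section converts the two statistics into estimators of the parameters. Put
\[
Y_j:=(S_j/c_2,\ \Delta_j/c_3),\qquad
y^*:=(s_0^{-4\alpha},\ \alpha s_0^{-4\alpha-2}).
\]
Theorems~\ref{th1} and~\ref{th2} show that, almost surely,
\begin{equation}\label{Y}
|Y_j-y^*|=O(a_j^{-2})+o(a_j^2r_j).
\end{equation}
Since $\alpha s_0^{4\alpha-2}<1/2$, the point $y^*$ lies in the open set
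\[
\mathcal D:=\{(y_1,y_2):\ 0<y_1<1,\ 0<y_2<y_1^2/2\}.
\]
For $y\in\mathcal D$ define $G=G(y)>0$ and $\Phi^{-1}(y)$ by
\begin{equation}\label{G}
Ge^G=\frac{y_1\ln(1/y_1)}{2y_2},\qquad
\Phi^{-1}(y):=\Big(e^{G/2},\ \frac{y_2}{y_1}e^G\Big)
=\Big(e^{G/2},\ \frac{\ln(1/y_1)}{2G}\Big).
\end{equation}
This is the Lambert function formula of \cite{AAFO}. The map $\Phi^{-1}$ is smooth,
because $x\mapsto xe^x$ is a diffeomorphism of $(0,\infty)$. At $y^*$ the equation for
$G$ reads $Ge^G=s_0^2\ln s_0^2$. Hence $G(y^*)=\ln s_0^2$ and
$\Phi^{-1}(y^*)=(s_0,\alpha)$.

For $y\in\R^2$ and $\eps\in(0,1)$, the truncation $\mathcal T(y,\eps)$ of \cite{AFNO}
has the coordinates
\[
\mathcal T_1:=\max\big(\eps,\min(y_1,1-\eps)\big),\qquad
\mathcal T_2:=\max\big(\eps^2/4,\min(y_2,\mathcal T_1^2/2-\eps^2/4)\big).
\]
It takes values in $\mathcal D$. On any compact subset of $\mathcal D$ it is the
identity for all small $\eps$.

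\begin{definition}[\cite{AKO}]
The adjusted estimator is
$(\widehat s_{0j},\widehat\alpha_j):=\Phi^{-1}\big(\mathcal T(Y_j,1/m_j)\big)$.
\end{definition}

We come to the main result. By Remarks~\ref{rem1} and~\ref{rem2}, it contains
\cite[Theorem~3]{AKO} with the two amendments described in the introduction.

\begin{theorem}\label{main}
Suppose that the assumptions of Theorem~{\rm\ref{th2}} hold, and let
$\rho_j:=\max(a_j^2r_j,a_j^{-2})$. If $\{a_j^2r_j\}$ is bounded, then
\[
\widehat s_{0j}\xrightarrow{a.s.}s_0,\qquad
\widehat\alpha_j\xrightarrow{a.s.}\alpha,\qquad j\to\infty,
\]
and, with some almost surely finite random variables $c_5$ and $c_6$,
\[
|\widehat s_{0j}-s_0|\le c_5\rho_j,\qquad
|\widehat\alpha_j-\alpha|\le c_6\rho_j,\qquad j\in\N .
\]
The inequality for $\widehat\alpha_j$ also holds when $\{a_j^2r_j\}$ is unbounded.
\end{theorem}

\begin{proof}
Fix an outcome for which \eqref{Y} holds, and a closed disc $K\subset\mathcal D$
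centred at $y^*$. If $\{a_j^2r_j\}$ is bounded, then $Y_j\to y^*$. So for large $j$ we
have $Y_j\in K$ and $\mathcal T(Y_j,1/m_j)=Y_j$. Since $\Phi^{-1}$ is Lipschitz on
$K$, for these $j$
\[
|(\widehat s_{0j},\widehat\alpha_j)-(s_0,\alpha)|
=|\Phi^{-1}(Y_j)-\Phi^{-1}(y^*)|\le C|Y_j-y^*| .
\]
The right-hand side tends to zero and is $O(\rho_j)$. Hence the estimators converge,
and $c_5:=\sup_j|\widehat s_{0j}-s_0|/\rho_j$ and
$c_6:=\sup_j|\widehat\alpha_j-\alpha|/\rho_j$ are finite.

In the unbounded case the same argument applies along the indices with
$a_j^2r_j\le1$. On $\mathcal D$ we have $Ge^G>y_1^{-1}\ln(1/y_1)$, that is,
$G>\ln(1/y_1)$. By \eqref{G}, $\widehat\alpha_j$ thus always lies in $(0,1/2)$, and
for the remaining indices $|\widehat\alpha_j-\alpha|<1/2<\rho_j$.
\end{proof}

\begin{remark}\label{remc3}
In \cite{AKO} the symbol $c_3$ is defined as $\max|\widehat\psi|^2$, which appears to
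be a misprint. Suppose that $\{a_j^2r_j\}$ is bounded and that $\Delta_j$ is divided
by a positive constant $c\ne c_3$. Then the truncated statistics converge to
$\big(y_1^*,\min(c_3y_2^*/c,(y_1^*)^2/2)\big)\ne y^*$. By \eqref{G} they equal
$\big(\widehat s_{0j}^{\,-4\widehat\alpha_j},
\widehat\alpha_j\widehat s_{0j}^{\,-4\widehat\alpha_j-2}\big)$, so the resulting
estimator is inconsistent.
\end{remark}

\section{A counterexample}\label{sec6}

Theorem~\ref{main} uses the boundedness of $\{a_j^2r_j\}$ for both convergences and
for the inequality for $\widehat s_{0j}$. This section shows that all three can fail
without it, even under the conditions of \cite{AKO}. The construction works for every
process and filter admitted there.

\begin{proposition}
Let Assumptions~{\rm\ref{A1}--\ref{A3}} hold with $q>3/2$. There are a sequence
$\{r_j\}$ and a sampling scheme, with $a_{j+1}\ge2a_j$, $b_{jk}=k\gamma_j$,
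$m_j\uparrow\infty$, $\theta_j\uparrow\infty$ and $\delta_j\downarrow0$, such that all
series in \eqref{old} converge and, with probability at least $1/2$,
\[
\limsup_{j\to\infty}\widehat s_{0j}
=\limsup_{j\to\infty}\frac{|\widehat s_{0j}-s_0|}{\rho_j}=\infty,
\qquad\liminf_{j\to\infty}\widehat\alpha_j=0 .
\]
\end{proposition}

\begin{proof}
Take an integer $a_1\ge\max(2,2A)$ and let
\[
a_{j+1}=a_j^2,\qquad m_j=a_j^3,\qquad r_j=1/a_j,\qquad
b_{jk}=k\gamma_j,\qquad\gamma_j\ge a_j .
\]
Then $\rho_j=a_j$, and the first two series in \eqref{old} are dominated by
$\sum_j1/a_j<\infty$.

Fix $j$. The covariance of $d(a_j,b_{jk})$ and $d(a_j,b_{jl})$ is
\[
\int_{-A}^Ae^{i(k-l)\gamma_ju/a_j}|\widehat\psi(u)|^2f(u/a_j)\,du .
\]
For $k\ne l$ it tends to zero as $\gamma_j\to\infty$, by the Riemann--Lebesgue lemma.
So $U_j$ tends in law to $J(a_j)\chi^2_{m_j}/m_j$. For fixed $\gamma_j$,
Lemma~\ref{lem1} shows that $S_j\to U_j$ in probability as $\theta_j\to\infty$ and
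$\delta_j\to0$. We can therefore choose in turn a large $\gamma_j$, a large $\theta_j$
and a small $\delta_j$, respecting monotonicity in $j$, so that the L\'evy distance
between the laws of
\[
\sqrt{m_j}\,\big(S_j-J(a_j)\big)\qquad\text{and}\qquad
J(a_j)\,\frac{\chi^2_{m_j}-m_j}{\sqrt{m_j}}
\]
is less than $1/j$. Since $2q-2>1$, the same choice can make the $j$th terms of the
last two series in \eqref{old} less than $2^{-j}$.

Let $L=c_2s_0^{-4\alpha}$. By \eqref{bias} and Theorem~\ref{th1}, both $J(a_j)-L$ and,
almost surely, $S_{j+1}-L$ are $O(a_j^{-2})=o(m_j^{-1/2})$. The central limit theorem
for $\chi^2_m$ then shows that $\sqrt{m_j}(S_j-S_{j+1})$ tends in law to $N(0,2L^2)$.
Hence $P(\Delta_j<0)\to1/2$, and with probability at least $1/2$ one has $\Delta_j<0$
for infinitely many $j$.

Along such indices $\mathcal T_2=1/(4m_j^2)$, while $\mathcal T_1\to s_0^{-4\alpha}$
almost surely. By \eqref{G}, $Ge^G\sim Ca_j^6$. So $G\to\infty$ and
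$\widehat\alpha_j\to0$. Finally, $\widehat s_{0j}^{\,3}=e^{3G/2}\ge Ge^G$, so that
$\widehat s_{0j}\ge Ca_j^2=Ca_j\rho_j$ for all large such $j$.
\end{proof}

\section{Conclusion}\label{sec7}

The almost sure rates for the discrete filter-type estimators follow from two
mean-square bounds for the square root of the first statistic and from the Taylor
expansion of the spectral density at the origin. In the sampling conditions,
$a_j^2/\gamma_j^2$ is replaced by $a_j/\gamma_j$ and $\theta_j^2\delta_j^s$ by
$a_j\delta_j^s$. The truncation term loses the factor $\theta_j$, and every $q>1$ is
allowed.

The following questions are not addressed here:
\begin{itemize}
\item[--] Lemma~\ref{lem1} and the bound on $\mu_1$ involve only second moments. For
which non-Gaussian processes does Lemma~\ref{lem2} remain valid?
\item[--] Can the factor $a_j$ in the term $a_j\delta_j^s$ be removed under natural
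conditions on the tails of $f$?
\end{itemize}

\end{document}
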